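# The Benefits of Side Information for Phase Retrieval with General Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asif and Hegde showed that alternating minimization recovers a structured signal from the magnitudes $|Ax^*+b|$, where $b$ is a known random reference, if $A$ is Gaussian and the initial estimate is close to $x^*$. We remove both requirements. The matrix may be deterministic, and real or complex. We ask that two random halves of its rows measure the model set in nearly the same way; for independent rows this follows from restricted isometry. Alternating minimization then converges linearly from every starting point when the signal-to-reference ratio is below an explicit threshold, which is sharp over the reals. With one step changed, and more measurements, it converges at every ratio. The results cover arbitrary model sets, arbitrary noise and Fourier measurements.**

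## I. Introduction

### A. Overview

In *phase retrieval with side information*, a known reference $b$ is added to the measurements before their phases are lost. For $\mathbb F=\mathbb R$ or $\mathbb C$, we observe

$$y=|Ax^*+b|+e,\qquad A\in\mathbb F^{m\times n}, \tag{1}$$

and seek $x^*$ in a known model set $S\subseteq\mathbb F^n$.

Asif and Hegde [1] proposed a linear initializer followed by alternating minimization. Their main result, [1, Theorem IV.1], gives linear convergence from $\tilde O(\omega^2(S))$ real Gaussian measurements, where $\omega$ is Gaussian width, once the estimate is within $\delta\|x^*\|$ of the signal. Their experiments also show success with Fourier measurements, which the theorem does not cover.

### B. Our contributions

We show that the randomness of $b$ can replace both the Gaussian matrix and the initialization.

1. The algorithm of [1] converges from every starting point, for every matrix with a small *split constant*, below a threshold on the signal-to-reference ratio (Theorem IV.4).
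2. A modified algorithm, which reapplies a linear estimator to the residual, converges at every ratio and for every non-degenerate reference law (Theorem IV.3).
3. For i.i.d. rows, restricted isometry bounds control the split constant (Proposition V.1). Sample bounds for linear compressed sensing therefore transfer to (1).

At a bounded ratio, it suffices to take $O(1+\omega^2(S))$ Gaussian rows, $O(s\log^2(2s)\log n)$ random Fourier rows for $s$-sparse signals, or any equal-norm tight frame with $m\ge Cn\log n$. In the last two cases the ratio refers to the peak of $|Ax^*|$. All guarantees concern a fixed signal, independent of $b$.

## II. Background

Without a reference, local convergence is known for alternating minimization with Gaussian matrices [2], [3], for structured signals [4], [5], and for sub-Gaussian designs with a small-ball property [6]. Convergence from a random start is proved in [7], using fresh Gaussian samples at each step.

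With a reference, the closest global result is that of Huang and Xu [8]. They prove strong convexity of the intensity loss for unstructured signals, given $m\gtrsim n\log n$ complex Gaussian rows and a reference stronger than the signal. Their reference may be deterministic, and their step size is $O(1/(n\log m))$. For sparse signals, [9] analyzes $\ell_1$ minimization under non-convex constraints, and [10] uses specially designed sparse matrices. With complete Fourier data and a reference beside the object, linear equations can be read from the autocorrelation using $O(n)$ samples [11], [12], and [12] also gives a convex method. We know of no earlier global convergence guarantee for general matrices and model sets.

Xu and Jacques [13] introduced the idea that a random offset makes a nonlinear sensor compatible with every restricted isometry, in the setting of quantization. Our linear step builds on the initializer of [1], and our projection arguments follow [1], [14]. Separating small and large entries is familiar from restricted isometry proofs such as [15]. The new technical ingredient is the comparison in Lemmas IV.1 and IV.2.

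## III. Phase retrieval with side information

Write $v=Ax^*$ and $z=v+b$. Norms are Euclidean unless marked, and $\langle g,h\rangle=\operatorname{Re}\sum_i g_i\overline{h_i}$. Let $\operatorname{ph}(a)=a/|a|$, with $\operatorname{ph}(0)=1$. The letters $C,c$ denote absolute constants.

Each iteration forms an estimate $w$ of $v$ from the prediction $u=Ax^t$, then fits the model to $w$. We consider two rules.

(a) *Phase step.* This is the rule of [1]:

$$w_i=y_i\operatorname{ph}(u_i+b_i)-b_i. \tag{2}$$

(b) *Linear step.* Call the law of $b_1$ *non-degenerate* if it is not concentrated on a point (for $\mathbb R$) or a line (for $\mathbb C$). There is then a bounded $\kappa:\mathbb F\to\mathbb F$, vanishing outside a disc $|b|\le R_0$, with

$$\mathbb E\,\kappa(b_1)=0,\qquad 2\,\mathbb E[\kappa(b_1)\langle b_1,h\rangle]=h\quad(h\in\mathbb F). \tag{3}$$

Indeed, view $\mathbb F$ as a real vector space and condition on a large disc, of probability $p$. The conditional law has mean $\mu$ and invertible covariance $\Sigma$. Take $\kappa(b)=\Sigma^{-1}(b-\mu)/(2p)$ on that disc. Fix a level $R\ge R_0$ and put $q(a)=\min(a^2,16R^2)$.

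**Algorithm 1** Linear step

Input: $u,y,b$.

1. Let $\hat u_i$ be the projection of $u_i$ onto the centered disc of radius $\max(3R,\,y_i+|b_i|)$.
2. Output $w_i=\hat u_i+\kappa(b_i)\big[q(y_i)-q(|\hat u_i+b_i|)\big]$.

**Algorithm 2** Iterative refinement

Input: $A,y,b,S$ and any $x^0\in S$. For $t=0,1,\dots$:

1. Compute $w$ from $u=Ax^t$, by (2) or by Algorithm 1.
2. Choose $x^{t+1}\in\operatorname{argmin}_{x\in S}\|Ax-w\|$.

We assume that minimizers exist. Line 1 costs one product with $A$ and $O(m)$ further operations. Section IV-C shows that, for a restricted isometry, the linear step needs only one projected gradient step in place of Line 2. For sparse signals and Fourier rows, an iteration then takes $O(m+n\log n)$ time.

## IV. Analysis

We measure error by $\operatorname{dist}(x,x')=\|A(x-x')\|/\sqrt m$. For a restricted isometry this is comparable to Euclidean distance.

### A. Assumptions

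Let

$$D=\Big\{\frac{Ax-v}{\|Ax-v\|}:x\in S,\ Ax\ne v\Big\},$$

and let $D'\subset\mathbb R^m$ consist of the real and imaginary parts of its elements. With independent uniform signs $\epsilon_i$, define

$$\operatorname{split}(A)=\mathbb E\sup_{g,h\in D'}\Big|\sum_i\epsilon_ig_ih_i\Big|.$$

For parameters $\beta\in(0,1/2]$, $k\in\mathbb N$ and $R>0$, we assume:

(a) The $b_i$ are i.i.d., and $A$ and $x^*$ are fixed.

(b) $\operatorname{split}(A)\le\beta$.

(c) Any $k$ entries of any $g\in D$ form a vector of norm at most $\beta$.

(d) At most $k$ entries of $v$ exceed $R$ in modulus.

Jensen's inequality gives $|g_i|^2\le2\operatorname{split}(A)$. Hence the single condition $\operatorname{split}(A)\le\beta^2/(2k)$ implies both (b) and (c). For a reference of unit size, $R$ is the signal-to-reference ratio. The noise may depend on $A$, $b$ and $x^*$.

Both theorems reduce to showing that the noiseless $w$ satisfies

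$$\langle w-v,g\rangle\le\rho_0\|u-v\|\qquad(u\in AS,\ g\in D). \tag{4}$$

To see this, let $c_S=1$ for convex $S$ and $c_S=2$ otherwise, and put $h^+=Ax^{t+1}-v$. Then $\|h^+\|^2\le c_S\langle w-v,h^+\rangle$. In general this follows by expanding $\|Ax^{t+1}-w\|^2\le\|v-w\|^2$. For convex $S$ it is the optimality condition. So if noise moves $w$ by at most $K\|e\|$, then (4) yields

$$\operatorname{dist}(x^{t+1},x^*)\le c_S\rho_0\operatorname{dist}(x^t,x^*)+c_SK\|e\|/\sqrt m. \tag{5}$$

### B. From quadratic to nonlinear sums

Assumption (b) controls bilinear sums, whereas (4) is nonlinear in $u$. We use three published results to connect them. Here $B_1,B_2$ are the unit $\ell_1$ and $\ell_2$ balls.

**(T1)** (Bednorz and Latała [16].) If $\mathbb E\sup_{a\in T}\langle\epsilon,a\rangle\le\beta$, then $T\subseteq C\beta B_1+T_2$ for a set $T_2$ of Gaussian width at most $C\beta$.

**(T2)** (Maurer [17].) For $K$-Lipschitz $F_i:\mathbb R^d\to\mathbb R$ and any set of tuples $(Q_1,\dots,Q_m)$,
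$$\mathbb E\sup\sum_i\epsilon_iF_i(Q_i)\le\sqrt2K\,\mathbb E\sup\sum_{i,j}\epsilon_{ij}Q_{ij}.$$

**(T3)** (Talagrand's inequality [18].) Let $Z=\sup_\alpha|\sum_iX_{i,\alpha}|$, with centered summands that are independent across $i$. If $|X_{i,\alpha}|\le M$ and $\sum_i\mathbb EX_{i,\alpha}^2\le V$, then $Z\le2\mathbb EZ+C(\sqrt{Vk}+Mk)$ with probability at least $1-e^{-k}$.

Let $\hat D=\{ag:0\le a\le1,\ g\in D\}$ and $\Xi=\hat D\times\hat D$. For $\xi=(h,g)\in\Xi$, regard $\xi_i=(h_i,g_i)$ as a point of $\mathbb R^4$. Put $V_r=rB_2+\beta B_1$. This set is convex, and contains every vector dominated entrywise in modulus by one of its elements.

**Lemma IV.1.** *Under (b), for each $r>0$ there is $\mathcal N_r\subseteq\Xi$, with $\log|\mathcal N_r|\le C\beta^2/r^2$, such that every $\xi\in\Xi$ has a partner $\xi'\in\mathcal N_r$ satisfying*

$$\big(|\xi_i-\xi_i'|\max(|\xi_i|,|\xi_i'|)\big)_{i\le m}\in CV_r .$$

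*Proof:* The idea is to locate the magnitudes of $\xi$ first, and then read its signs from products with a fixed vector of similar magnitudes.

Let $T$ consist of all entrywise products of two real or imaginary parts of elements of $\hat D$. By (T1) and Sudakov's inequality for $T_2$, we can partition $T$ into at most $\exp(C\beta^2/r^2)$ cells, so that differences within a cell lie in $CV_r$.

Classify $\xi$ by the cells containing the entrywise squares of its four components. Pick a representative $\zeta$ in each class. Throughout that class, $(|\xi_i|^2-|\zeta_i|^2)_i\in CV_r$. Subdivide the class by the cells containing the sixteen components of $(\xi_i\zeta_i^T)_i$. Let $\mathcal N_r$ contain one point of each subclass. Its size is as claimed.

Take $\xi,\xi'$ in one subclass and put $M_i=\max(|\xi_i|,|\xi_i'|)$. Since $|\xi_i-\xi'_i|\le2M_i$,

$$\begin{aligned}|\xi_i-\xi_i'|M_i&\le|\xi_i-\xi_i'||\zeta_i|+2M_i(M_i-|\zeta_i|)_+\\&\le\|(\xi_i-\xi_i')\zeta_i^T\|_F+2\big|M_i^2-|\zeta_i|^2\big|.\end{aligned}$$

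Both terms define vectors in $CV_r$. ∎

Call $f:\mathbb F\to\mathbb R$ *$(L,\tau)$-tame* if it is $L$-Lipschitz, $|f|\le L\tau$, and $|f(h)-\ell(h)|\le L|h|^2/\tau$ for some real-linear $\ell$. In particular $f(0)=0$ and $\|\ell\|\le L$.

**Lemma IV.2.** *Assume (b) and (c). Each of the following holds with probability at least $1-e^{-k}$.*

*(i) Let $f_i$ be independent random $(L,\tau)$-tame functions. Let $\sigma$ be $\operatorname{Re}$ or $\operatorname{Im}$; if all linear parts $\ell_i$ vanish, $\sigma$ may also be the modulus. For all $\lambda>0$ and $g,h\in D$,*

$$\frac1\lambda\Big|\sum_i(f_i-\mathbb Ef_i)(\lambda h_i)\,\sigma(g_i)\Big|\le CL\beta\log(1/\beta).$$

*(ii) For independent indicators $I_i$ and all $g\in D$, $\ \big|\sum_i(I_i-\mathbb EI_i)|g_i|^2\big|\le C\beta$.*

*Proof:* Small entries see only the linear part of $f_i$. Large entries are few, so a short chain approximates them.

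Rescale so that $L=\tau=1$. Condition on the $f_i$ and set

$$F_i(\xi_i)=\lambda^{-1}f_i(\lambda h_i)\sigma(g_i),\qquad Z_\lambda=\sup_{\xi\in\Xi}\Big|\sum_i\epsilon_iF_i(\xi_i)\Big|.$$

First fix $\lambda$. Since $0\in\Xi$, dropping the absolute value costs a factor of two in expectation. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear between. Put $\chi_i=\chi(\lambda^2|\xi_i|^2/\beta^2)$.

*Small entries.* If $\chi_i\neq0$, then $\lambda|h_i|\le\sqrt2\beta$. Replacing $\chi_iF_i$ by $\chi_i\ell_i(h_i)\sigma(g_i)$ thus changes the sum by at most $\sqrt2\beta$. With $Q_i=\xi_i\xi_i^T$, the new term equals $\chi(\lambda^2\|Q_i\|_F/\beta^2)\Lambda_i(Q_i)$, where $\Lambda_i$ is linear and has norm at most one. This is a $3$-Lipschitz function of $Q_i$. By (T2) and (b), its expected supremum is at most $C\beta$.

*Large entries.* Let $\phi(\xi)=((1-\chi_i)F_i)_i$. This vector has norm at most $1/\lambda$, and at most $2\lambda^2/\beta^2$ nonzero entries. Almost everywhere,

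$$|\nabla F_i|\le|\xi_i|,\qquad|F_i|\le|\xi_i|^2/2,\qquad|\nabla\chi_i|\le4/|\xi_i|.$$

Therefore $|\phi_i(\xi)-\phi_i(\xi')|\le3|\xi_i-\xi_i'|\max(|\xi_i|,|\xi_i'|)$.

Put $r_j=2^{-j}/\lambda$ and $J=\lceil2\log_2(1/\beta)\rceil$. Let $\phi^0=0$. For $1\le j\le J$, let $\phi^j$ be the value of $\phi$ at the partner of $\xi$ in $\mathcal N_{r_j}$. Then $\phi-\phi^j\in CV_{r_j}$ for $0\le j\le J$.

The increment $\phi^j-\phi^{j-1}$ takes at most $\exp(C\beta^2/r_j^2)$ values, all in $CV_{r_j}$. Split each value into its $\ell_1$ and $\ell_2$ parts. The sub-Gaussian maximal inequality gives

$$\mathbb E\sup_\xi\langle\epsilon,\phi^j-\phi^{j-1}\rangle\le C\beta+Cr_j\sqrt{\beta^2/r_j^2}\le C\beta .$$

The remainder $\phi-\phi^J$ has at most $4\lambda^2/\beta^2$ nonzero entries. Its $\ell_1$ norm is therefore at most $C(\beta+r_J\lambda/\beta)\le C\beta$. Summing over $j$ gives

$$\mathbb EZ_\lambda\le C\beta\log(1/\beta). \tag{6}$$

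*All scales.* For $\lambda\le\beta$, we have $Z_\lambda\le\beta+\sup_\xi|\sum_i\epsilon_i\ell_i(h_i)\sigma(g_i)|$. The right side does not depend on $\lambda$, and has mean at most $3\beta$ by the contraction principle. For $\lambda>\beta$, choose $\lambda_j=2^j\beta\in[\lambda,2\lambda)$. Since $\hat D$ is star-shaped, $Z_\lambda\le2Z_{\lambda_j}$.

Khintchine's inequality and (b) give $\sum_i|h_i|^2|g_i|^2\le C\beta^2$. So $(F_i)_i$ has norm at most $C\min(\beta,1/\lambda)$. By the Efron–Stein inequality, the standard deviation of $Z_\lambda$ obeys the same bound up to a constant. Thus

$$\mathbb E\sup_j|Z_{\lambda_j}-\mathbb EZ_{\lambda_j}|\le C\sum_{j\ge0}\min(\beta,2^{-j}/\beta)\le C\beta\log(1/\beta).$$

Together with (6) and symmetrization, this bounds the expected supremum in (i). Symmetrization and contraction bound the one in (ii) by $4\beta$.

*Probability.* For each pair $g,h$, delete the terms indexed by the $k$ largest entries of either vector. By (c), this changes each sum by at most $4\beta$. On the remaining indices, $|g_i|,|h_i|\le\beta/\sqrt k$. Apply (T3) with $M=2\beta^2/k$ and $V=\beta^2/k$. ∎

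### C. Refinement by linear steps

The intensity residual is quadratic in the error. Multiplying by $\kappa(b_i)$ and averaging removes the quadratic term and returns the error itself. The linear step is therefore nearly unbiased at any distance from the signal.

**Theorem IV.3.** *Assume (a)–(d), with a non-degenerate reference law and $R\ge R_0$. Put $L=1+8R\|\kappa\|_\infty$ and*

$$\rho=4\,\mathbb P(|b_1|>R)+CL\beta\log(1/\beta).$$

*With probability at least $1-3e^{-k}$, for every $x^0\in S$, every $e$ and every $t$, Algorithm 2 with the linear step satisfies*

$$\operatorname{dist}(x^{t+1},x^*)\le\rho\operatorname{dist}(x^t,x^*)+4L\|e\|/\sqrt m .$$

*Proof:* First let $e=0$. Write $h=u-v$, $\psi_i(h_i)=w_i-v_i$ and $p_R=\mathbb P(|b_1|>R)$. The disc in Algorithm 1 contains $v_i$, and $q$ is $8R$-Lipschitz. So $\psi_i(0)=0$ and $\psi_i$ is $L$-Lipschitz.

Let $I_i$ indicate that $|v_i|\le R$ and $|b_i|\le R$. On such rows the disc has radius $3R$, and the truncation in $q$ is inactive. Hence

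$$\psi_i(h_i)=\hat h_i-\kappa(b_i)\big(2\langle v_i+b_i,\hat h_i\rangle+|\hat h_i|^2\big), \tag{7}$$

where $\hat h_i=\hat u_i-v_i$ does not depend on $b_i$, and $|\hat h_i|\le\min(|h_i|,4R)$. For $|v_i|\le R$, (3) gives $\mathbb E[I_i\psi_i(h_i)]=-p_R\hat h_i$.

The real and imaginary parts of $I_i\psi_i$ are $(4L,R)$-tame. Indeed, they are bounded by $4RL$. For $|h_i|\le2R$ we have $\hat h_i=h_i$, so the nonlinear part of (7) is at most $\|\kappa\|_\infty|h_i|^2$. For $|h_i|>2R$, the difference from the linear part is at most $2L|h_i|\le L|h_i|^2/R$. Two applications of Lemma IV.2(i) give

$$\sum_iI_i\langle\psi_i(h_i),g_i\rangle\le\big(p_R+CL\beta\log(1/\beta)\big)\|h\|.$$

Rows with $|v_i|>R$ contribute at most $L\beta^2\|h\|$, by (c) and (d). On rows with $|b_i|>R$ we have $\kappa(b_i)=0$, so $|\psi_i(h_i)|\le|h_i|$. By Cauchy–Schwarz and Lemma IV.2(ii), these contribute at most $(p_R+C\beta)\|h\|$. This proves (4) with $\rho_0=\rho/2$.

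Finally, $\hat u_i$ is $1$-Lipschitz in $y_i$, so noise moves $w_i$ by at most $2L|e_i|$. Apply (5). ∎

*Avoiding least squares.* Let $U=\{(x-x^*)/\|x-x^*\|:x\in S\setminus\{x^*\}\}$, and suppose that

$$|m^{-1}\langle Ad,Ad'\rangle-\langle d,d'\rangle|\le\delta\le1\qquad(d,d'\in U). \tag{8}$$

Replace Line 2 by projection of $\tilde x=x^t+A^H(w-Ax^t)/m$ onto $S$. As before, $\|x^{t+1}-x^*\|^2\le2\langle x^{t+1}-x^*,\tilde x-x^*\rangle$. Also,

$$\tilde x-x^*=(I-A^HA/m)(x^t-x^*)+A^H(w-v)/m.$$

On the event of the theorem, (4) and (8) therefore give

$$\|x^{t+1}-x^*\|\le2(\delta+\rho)\|x^t-x^*\|+6L\|e\|/\sqrt m.$$

### D. Refinement by phase steps

We now analyze the algorithm of [1] without modification. Its noiseless error on row $i$ is $\psi_{z_i}(h_i)$, where

$$\psi_z(h)=|z|\operatorname{ph}(z+h)-z.$$

Since $|\psi_z(h)-h|=\big||z+h|-|z|\big|$, we have $|\psi_z(h)|\le2|h|$. Convergence is governed by the scalar quantity

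$$\theta(R)=\sup_{|a|\le R,\ h\ne0}\frac{|\mathbb E\,\psi_{a+b_1}(h)|}{|h|}.$$

**Theorem IV.4.** *Suppose the law of $b_1$ has no atoms, and $c_S\theta(R)<\rho<1$. There is $\beta>0$, depending only on this law, $R$, $c_S$ and $\rho$, such that the following holds under (a)–(d). With probability at least $1-4e^{-k}$, for every $x^0\in S$, every $e$ and every $t$, Algorithm 2 with the phase step satisfies*

$$\operatorname{dist}(x^{t+1},x^*)\le\rho\operatorname{dist}(x^t,x^*)+2\|e\|/\sqrt m .$$

*Over $\mathbb R$ the threshold is sharp. For every fixed $\beta$ and $k$, global convergence can fail with probability tending to one: for a convex $S$ if $\theta(R)>1$, and for a non-convex $S$ if $\theta(R)>1/2$.*

*Proof:* We smooth the discontinuity of $\psi_z$ and apply Lemma IV.2.

Fix $\gamma>0$. Because the law has no atoms, $\sup_a\mathbb P(|b_1-a|\le r)\to0$ as $r\to0$. Choose $N\ge1$ with $\mathbb P(|a+b_1|\notin[1/N,N])\le\gamma$ for all $|a|\le R$. Then choose $\eta\le1/2$ with $\sup_a\mathbb P(|b_1-a|\le\eta N)\le\gamma$.

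Let $I_i$ indicate that $|v_i|\le R$ and $1/N\le|z_i|\le N$. By (c), (d), Lemma IV.2(ii) and Cauchy–Schwarz, rows with $I_i=0$ contribute at most $2(\gamma+C\beta)\|h\|$ to (4), where $h=u-v$.

For the other rows, define

$$\tilde\psi_z(h)=\frac{|z|(z+h)}{\max(|z+h|,\eta|z|)}-z,\qquad\Delta_z(h)=\big(|z|-|z+h|/\eta\big)_+.$$

Then $|\psi_z-\tilde\psi_z|=\Delta_z$. Both new functions are $1/\eta$-Lipschitz and bounded by $2N$. On $|h|\le1/(2N)$, the function $\Delta_z$ vanishes and $\tilde\psi_z$ has second derivatives bounded by $CN$. Outside this disc, the Lipschitz bound gives a remainder of at most $4N|h|^2/\eta$. So $\operatorname{Re}\tilde\psi_z$, $\operatorname{Im}\tilde\psi_z$ and $\Delta_z$ are $(CN/\eta,1)$-tame, and $\Delta_z$ has zero linear part. Moreover,

$$I_i\langle\psi_{z_i}(h_i),g_i\rangle\le I_i\langle\tilde\psi_{z_i}(h_i),g_i\rangle+I_i\Delta_{z_i}(h_i)|g_i|. \tag{9}$$

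If $I_i\Delta_{z_i}(h_i)>0$, then $|z_i+h_i|\le\eta N$ and $|z_i|\le2|h_i|$. Thus $\mathbb E[I_i\Delta_{z_i}(h_i)]\le2\gamma|h_i|$. We also have $|\mathbb E[I_i\psi_{z_i}(h_i)]|\le(\theta(R)+2\gamma)|h_i|$. The right side of (9) therefore has mean at most $(\theta(R)+6\gamma)|h_i||g_i|$.

Three applications of Lemma IV.2(i) now give (4) with

$$\rho_0=\theta(R)+8\gamma+C(N/\eta)\beta\log(1/\beta).$$

Choose $\gamma$, and then $\beta$, so that $c_S\rho_0\le\rho$. Apply (5) with $K=1$.

For sharpness, take $n=1$, $e=0$ and $A=(1,\dots,1)^T$. Assumptions (b) and (c) hold for large $m$. Over $\mathbb R$, each $\psi_z$ is nondecreasing and vanishes at zero.

If $\theta(R)>1$, choose $|x^*|\le R$ and $h_0$ with $\mathbb E\psi_{z_1}(h_0)/h_0>1$. For $S=\mathbb R$, the error evolves by the nondecreasing map $h\mapsto m^{-1}\sum_i\psi_{z_i}(h)$. With probability tending to one, this map moves $h_0$ away from zero. The error started at $h_0$ then never shrinks.

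If $\theta(R)>1/2$, choose the ratio to exceed $1/2$ and take $S=\{x^*,x^*+h_0\}$. With probability tending to one, $x^*+h_0$ is a fixed point. ∎

*Gaussian references.* For a standard Gaussian reference, $\theta(R)\to\theta(0)$ as $R\to0$, because $|\psi_z(h)|\le2|h|$ and translation is continuous in total variation. In the real case,

$$\theta(0)=\sqrt{2/\pi}\,\sup_{h>0}\frac{1-e^{-h^2/2}}{h}\le\frac1{\sqrt{2\pi}}<\frac12,$$

using $1-e^{-a}\le2a/(2+a)$. Numerically, $\theta$ reaches $1/2$ near $R=0.4$ and $1$ near $R=2.0$.

In the complex case, pair $b_1$ with $-b_1$ and use the Dunkl–Williams inequality $|\operatorname{ph}a-\operatorname{ph}a'|\le2|a-a'|/(|a|+|a'|)$. This gives

$$\frac{|\mathbb E\psi_{b_1}(h)|}{|h|}\le\mathbb E\frac{2|b_1|}{|b_1+h|+|b_1-h|}<1.$$

The left side is continuous, with limits $1/2$ at zero and $0$ at infinity. Hence $\theta(0)<1$, and the theorem applies to all convex $S$ when $R$ is below an absolute constant.

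*The local theorem.* Assumption (c) also retains the local result of [1], at any ratio. Let $\mathbb F=\mathbb R$, and suppose at most $k$ rows have $|z_i|\le\tau$. If $\|h\|\le\tau\sqrt k$, at most $2k$ signs are wrong, so (4) holds at $h$ with $\rho_0=4\beta^2$. For Gaussian rows we may take $k\asymp m$ and $\tau\asymp\|x^*\|$, which gives a basin of radius $\delta\|x^*\|$.

## V. Examples

We now verify the assumptions for specific matrices. Random matrices are independent of $b$, and $\omega(S)$ denotes the Gaussian width of $U$.

Let $X_i$ list the real and imaginary parts of row $i$. For $d\in U$, both $\operatorname{Re}(Ad)_i$ and $\operatorname{Im}(Ad)_i$ are linear forms in $X_i$. Call the family of these forms $\mathcal G$.

**Proposition V.1.** *Let $A$ have i.i.d. rows with $\mathbb EA^HA=mI$, and let $\delta\le1/4$. Suppose that for each $m'\in[m/4,m]$, with probability at least $1-p$,*

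$$\sup_{f,f'\in\mathcal G}\Big|\frac1{m'}\sum_{i\le m'}f(X_i)f'(X_i)-\mathbb Eff'\Big|\le\delta. \tag{10}$$

*Then, except with probability $(3p+2e^{-\delta^2m/2})/\delta$, we have $\operatorname{split}(A)\le5\delta$, and (8) holds with $2\delta$.*

By polarization, (10) is a restricted isometry bound for the forms $f\pm f'$.

*Proof:* Taking $m'=m$ gives (8), and so $\|Ad\|^2\ge m/2$ on $U$. Except with probability $2e^{-\delta^2m/2}$, we have $|\sum_i\epsilon_i|\le\delta m$, and each sign class has at least $m/4$ rows. Applying (10) to both classes gives $\sup_{f,f'}|\sum_i\epsilon_if(X_i)f'(X_i)|\le2\delta m$.

By Markov's inequality, the conditional failure probability given $A$ is at most $\delta$, except with probability $(2p+2e^{-\delta^2m/2})/\delta$. The supremum defining $\operatorname{split}(A)$ never exceeds one. Its conditional mean is thus at most $4\delta+\delta$. ∎

In each case below, (b)–(d) hold, as does (8) with $\delta=\beta$, except with probability $Ce^{-k}$ over $A$.

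*a) Gaussian rows, any $S$.* For real or complex Gaussian rows, take

$$m\ge C\,\frac{\omega^2(S)+\log(1/\beta)}{\beta^2},\qquad k=\Big\lfloor\frac{c\beta^2m}{\log(1/\beta)}\Big\rfloor,\qquad R\ge C\|x^*\|\sqrt{\log(1/\beta)}.$$

For a standard Gaussian matrix $G$ with $m'$ rows and $T\subseteq2B_2$, the deviation inequality [19] gives

$$\sup_{d\in T}\big|\|Gd\|-\sqrt{m'}\|d\|\big|\le C(\operatorname{width}(T)+\sqrt a)$$

with probability at least $1-2e^{-a}$. With $a=c\beta^2m$, this gives (10) for $\delta=\beta/5$. A union bound over $k$-row submatrices, with $a=k+k\log(em/k)$, gives (c). Finally, $\mathbb P(|v_i|>R)\le k/(e^2m)$, so (d) fails with probability at most $e^{-k}$.

*b) Random Fourier rows, $s$-sparse $S$.* More generally, take i.i.d. rows with entries bounded by one and $\mathbb EA^HA=mI$. Let

$$m\ge C\beta^{-2}s\log^2(s/\beta)\log(2n),\qquad k=\lfloor c\beta^2m/s\rfloor,\qquad R\ge\|v\|_\infty.$$

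The forms $f\pm f'$ have coefficient $\ell_1$ norm at most $4\sqrt s$ and second moment at most $4$. For such forms, [15, Theorem 1.1] bounds all empirical second-moment errors by $\delta$, with probability at least $1-2e^{-c\delta^2m'/s}$, once $m'\ge C\delta^{-2}s\log^2(s/\delta)\log(2n)$. This gives (10) with $\delta=\beta/5$. Assumption (c) follows from $|g_i|^2\le4s/m$.

*c) Deterministic frames, any $S$.* Suppose $A^HA=mI$ and each row has squared norm $n$, as for the oversampled Fourier transform. Let

$$m\ge2\beta^{-2}n\log(4n),\qquad k=\lfloor\beta^2m/n\rfloor,\qquad R\ge\|v\|_\infty.$$

For symmetric $2n\times2n$ matrices, $\mathbb E\|\sum_i\epsilon_iM_i\|\le(2\log(4n)\|\sum_iM_i^2\|)^{1/2}$ in operator norm [20]. Taking $M_i=X_iX_i^T/m$ gives $\operatorname{split}(A)\le\sqrt{2n\log(4n)/m}$. Assumption (c) follows from $|g_i|^2\le n/m$.

*d) Resulting sample sizes.* Fix the reference law and a target rate $\rho<1$. Theorem IV.4 needs only a constant $\beta$. Theorem IV.3 needs $R$ above a constant and $\beta\asymp1/(R\log R)$. This gives the bounds in Section I-B. For Gaussian rows and a signal of any size, with $\Gamma=2+\|x^*\|$, the linear step converges globally from

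$$m=O\big(\Gamma^2\log^3\Gamma\;(\omega^2(S)+\log\Gamma)\big)$$

measurements.

*e) Limits.* The logarithm in case c) is necessary for that class of matrices. Stack $m/n$ copies of $\sqrt nI$, let the $b_i$ be uniform signs, and draw $\sqrt n\,x^*$ uniformly from $\{0,-2\}^n$. A coordinate whose references all equal $1$ has no effect on $y$. If $m\le\frac12n\log_2n$, the number of such coordinates tends to infinity in probability, so every method fails with probability tending to one. This also shows that exact isometry cannot replace Assumption (b).

The dependence of Theorem IV.3 on $R$ and the split constant is optimal for the linear step, up to the logarithm. Take any real $A$, $S=\mathbb R^n$, uniform signs $b_i$ and $\kappa(b)=b/2$ on $[-1,1]$. Suppose $R\ge1$ and $R/2\le|v_i|\le R$ for all $i$. By (7), $\psi_i(h)=-b_iv_ih+O(h^2)$. The derivative of the iteration at $x^*$ therefore has norm $\sup_{g,h\in D}|\sum_ib_iv_ig_ih_i|$. By the contraction principle, its mean is at least $\frac R2\operatorname{split}(A)$.
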